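# Limits of universality in the jamming of nearly circular particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jammed convex particles of small asphericity $\Delta$ are expected to have an excess contact number $\delta z\sim\Delta^{1/2}$ and, at pressure $p$, a lowest vibrational band at $\omega_0\sim(p\Delta)^{1/2}$. We prove that neither law is independent of shape. First, we construct smooth, strictly convex planar particles whose jammed packings all have exactly the force-bearing contact number of disks. This holds at fixed small $\Delta>0$, for any number of particles and almost every choice of periodic cell and of sizes in a fixed range. Second, we show that for planar spherocylinders and rounded polygons, weak forms of the other predictions of the theory force $\omega_0\sim p^{1/2}$. Third, we study a perceptron model with rotating particles. When its nondegenerate, rattler-free jammed states are counted on average over the disorder, their contact exponent is $1/2$ for ellipses, $1$ for spherocylinders (up to a logarithm), and any intermediate value for suitable ovals. In a typical sample, no such state has an excess contact number of smaller order.

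**Significance.** The theory of hypostatic jamming treats the rotation of a grain as a soft change of its radius, with a softness fixed by the asphericity alone. We show that this softness also depends on where the boundary is flattened, and that it can vanish. Particles with the same order of asphericity can therefore obey different scaling laws.

---

Frictionless disks jam with the smallest number of contacts compatible with rigidity [1]. In a periodic cell, $N$ force-bearing disks have $2N-1$ contacts, which is a theorem when the radii and the cell are generic [2,3]. Non-spherical particles have more degrees of freedom, but they need not gain one contact for each of them, because the curvature of their surfaces can block a motion at second order [4].

Brito, Ikeda, Urbani, Wyart and Zamponi [5] proposed a scaling theory of this regime. They related ellipsoids to spheres whose radii fluctuate with stiffness $k_R\sim p/\Delta$, and applied the marginal stability argument of Ref. [6]. In the plane this gives
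$$\delta z=z_J-4\sim\Delta^{1/2},\qquad \omega_0\sim(p\Delta)^{1/2},\qquad \omega_2\sim\Delta^{1/2}.\tag{1}$$
Here $\omega_0$ is the typical frequency of the lowest band, which has about $N$ modes, and $\omega_2$ is the scale at which the $2N$ translational modes begin. They proposed the same laws for other hypostatic shapes, including spherocylinders, with $\Delta\propto(\mathcal A-1)^{1/2}$ and $\mathcal A=\text{perimeter}^2/(4\pi\,\text{area})$.

The theory was later developed in mean field [7], extended to general small deformations of the sphere [8], and tested numerically [9]. The exceptions noted in Ref. [8], such as dimers, are not hypostatic. Special packings with $z=4$ were known, including a lattice of ellipses and disk packings in which each particle is reshaped to fit its own contacts [4]. These say nothing about the other packings of the same particles. Simulations of spherocylinders also found an excess of contacts on the flat sides as $\Delta\to0$ [10], and identified which contacts have stabilizing curvature [11].

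In this work we show that Eq. (1) cannot be extended to all convex shapes. We first give a shape for which all generic jammed packings violate the contact law. We then prove that the predictions of Ref. [5] cannot all hold for planar spherocylinders. Finally, in a mean field model, we obtain the law $\delta z\sim(\Delta w)^{1/2}$, where $w$ is the angular width of the stabilizing part of the boundary. The lower bound holds in typical samples, and the upper bound holds for the average count of states, up to a logarithm. For ellipses this agrees with Ref. [5]. All the families of shapes used as examples have $\mathcal A-1\asymp\Delta^2$.

**A disk with one flattened arc –** Fix a size ratio $\rho>1$ and an angle $\beta\in(0,\pi/2)$ with $\sin\beta<1/(1+\rho)$. Let $g$ be smooth, even and $2\pi$-periodic, with
$$g(0)=1,\qquad g''(0)<0,\qquad g'<0\ \text{on }(0,\beta),\qquad g=0\ \text{on }[\beta,\pi].$$
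For small $\Delta$, the function $H=1-\Delta g$ satisfies $H+H''>0$. It is thus the support function of a smooth, strictly convex body $K$. The boundary point with outer normal $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$ is $H\mathbf n+H'\mathbf n^\perp$. We call $|\vartheta|\le\beta$ the *window*.

Particle $i$ is a copy of $K$ scaled by $\lambda r_i$, rotated by $\theta_i$ and placed at $\mathbf x_i$. The system has period lattice $\Lambda\mathbb Z^2$. A pair $e=(i,j,\mathbf m_e)$ has separation $\mathbf y_e=\mathbf x_j+\Lambda\mathbf m_e-\mathbf x_i$ and gap
$$h_e=\max_\vartheta\big[\mathbf y_e\cdot\mathbf n(\vartheta)-\lambda r_iH(\vartheta-\theta_i)-\lambda r_jH(\vartheta+\pi-\theta_j)\big].\tag{2}$$
At a contact the maximum is unique and nondegenerate, so $h_e$ is smooth nearby.

A packing is *jammed* if it is a local maximum of $\lambda$ under the constraints $h_e\ge0$. A contact is *loaded* if it has positive force in some system of forces $f\ge0$ with $\sum_ef_e\,d_{\mathbf x,\theta}h_e=0$.

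**Theorem 1.** *There is $\Delta_0=\Delta_0(g,\rho)>0$ such that the following holds for every $\Delta\in(0,\Delta_0)$, every $N$, and almost every $(r,\Lambda)\in(1,\rho)^N\times GL_2(\mathbb R)$. In every jammed packing, the number $E$ of loaded contacts and the number $N'$ of particles involved in them satisfy*
$$E=2N'-1 .$$

Thus $z_J=4-2/N'$, whatever the preparation protocol. Since $\Delta_0$ does not depend on $N$, this is not a finite size effect.

**Isostaticity at finite asphericity –** We prove Theorem 1 in five steps. Tucker's theorem [12] says that for any real matrix $A$ there are vectors $f\ge0$ and $v$ with $A^Tf=0$, $Av\ge0$ and $f+Av>0$. Here it gives equilibrium forces $f$ that are positive on all loaded contacts. It also gives a displacement $(\mathbf v,\phi)$ with $dh_e=0$ on the loaded contacts and $dh_e>0$ on the others. Some contact is loaded, since otherwise this displacement would open all contacts and allow $\lambda$ to increase.

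*(i) Each particle has at most one contact in its window.* Suppose two non-overlapping disks $j,k$ touch a disk $i$ at normals separated by an angle $\alpha$. The law of cosines gives
$$\sin^2\frac\alpha2\ge\frac{r_jr_k}{(r_i+r_j)(r_i+r_k)}\ge\frac1{(1+\rho)^2},$$
so $\alpha>2\beta$. By compactness, the inequality $\alpha>2\beta$ persists for three copies of $K$ when $\Delta<\Delta_0(g,\rho)$.

*(ii) Loaded contacts are central.* Torque balance on particle $i$ reads $\sum_ef_eH'(\vartheta_{e,i}-\theta_i)=0$, where $\vartheta_{e,i}$ is the angle of the outer normal $\mathbf n_{e,i}$. By (i), at most one term can be nonzero, so all terms vanish. At each end of a loaded contact we therefore have $H'=0$ and $H=a_{e,i}\in\{1,1-\Delta\}$. The contact point lies on the segment joining the two centers, and
$$F_e:=|\mathbf y_e|-\lambda(a_{e,i}r_i+a_{e,j}r_j)=0.\tag{3}$$
These segments form a periodic plane graph $\mathcal G$.

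*(iii) The differential of $F=(F_e)$ with respect to $(\mathbf x,r,\Lambda)$ is onto.* Treating the sizes as variables in this way follows Refs. [2,3]. A vector $s$ orthogonal to the image satisfies
$$\sum_{e\ni i}s_e\mathbf n_{e,i}=0,\qquad\sum_{e\ni i}s_ea_{e,i}=0,\qquad\sum_es_e\,\mathbf n_e\otimes\mathbf m_e=0,\tag{4}$$
where $\mathbf n_e=\mathbf y_e/|\mathbf y_e|$.

The first relation gives a Maxwell–Cremona lifting. This is a continuous function $\Psi$ on $\mathbb R^2$, affine on the faces of $\mathcal G$, whose Hessian is $s_e\mathbf n_e^\perp\otimes\mathbf n_e^\perp$ times length measure on each edge. The first and third relations give $\sum_es_e|\mathbf y_e|\,\mathbf n_e\otimes\mathbf n_e=0$, so this periodic Hessian has mean zero. After subtracting a linear function, $\Psi$ is periodic and attains its maximum.

Suppose the maximum is attained at a vertex. For small $t\ge0$ write $\Psi(\mathbf x_i+t\mathbf n(\vartheta))=\Psi(\mathbf x_i)+tq(\vartheta)$. Then $q\le0$ and $q+q''=\sum_{e\ni i}s_e\delta_{\vartheta_{e,i}}$. With $H_i=H(\cdot-\theta_i)$, the second relation in Eq. (4) becomes
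$$0=\int(q+q'')H_i\,d\vartheta=\int q\,(H_i+H_i'')\,d\vartheta .$$
Hence $q\equiv0$. So $\Psi$ is constant near the vertex, and $s$ vanishes on its edges.

If the maximum is attained inside an edge, it is also attained at the endpoints, so that edge has $s_e=0$. Near such a point, as near a maximum inside a face, $\Psi$ is affine and therefore constant. The set of maximizers is thus open and closed, and $s=0$.

*(iv) Generically the forces are unique.* There are countably many choices of a graph with labels $(\mathbf m_e,a_{e,i})$. For each choice, the solutions of Eq. (3) at which $dF$ is onto form a smooth manifold. By (iii), it contains every jammed packing of that type. By Sard's theorem, almost every $(r,\Lambda)$ is a regular value of the projections of all these manifolds. For such a value, $d_{\mathbf x,\lambda}F$ is onto.

Let $S=d_{\mathbf x}F$, acting on the $N'$ particles of $\mathcal G$. Its rank is at least $E-1$, and $S^Tf=0$, so its range is $f^\perp$. In particular $\mathcal G$ is connected on the torus, since each component would carry its own equilibrium forces.

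*(v) The kernel of $S$ consists of translations.* Suppose not. The Tucker displacement satisfies $S\mathbf v=0$ by (ii). After adding a small kernel vector, we may assume that $\mathbf v$ is not constant on $\mathcal G$, while $dh_e>0$ still holds on the unloaded contacts.

The vector $q_e=|\mathbf v_j-\mathbf v_i|^2/(2|\mathbf y_e|)$ then has $f\cdot q>0$. Hence there is $\mathbf v'$ with $S\mathbf v'+q=c\mathbf 1$ and $c>0$. Along the path $\mathbf x+t\mathbf v+t^2\mathbf v'$, each loaded separation grows by $ct^2+O(t^3)$.

If a particle has a loaded contact at the center of its window, keep that center pointing at the corresponding neighbor. Rotate every other particle by $t\phi_i$. Testing Eq. (2) in the direction of $\mathbf y_e(t)$ and using $H\le1$ shows that all loaded contacts open. The unloaded contacts still open at first order, because by (i) the modified rotations do not enter their first derivatives. So $\lambda$ can be increased, a contradiction.

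Therefore $E-1=\operatorname{rank}S=2N'-2$. ∎

These particles can have the rotational stiffness assumed in Refs. [5,8]. Expanding Eq. (2) shows that a force $f$ at the center of the window gives the stiffness $f\lambda r_i\Delta|g''(0)|(1+O(\Delta))$, which is positive and of order $p\Delta$. The analogy with fluctuating radii fails because a rotation changes no loaded gap at first order.

**Particles with flat sides –** Let $\mathbb D$ be the unit disk, and let $P\subset\mathbb D$ be a convex polygon or a segment containing the origin. We now consider $N$ particles $R_i(\mathbb D+\Delta P)$ with $R_i\in[1,\rho]$, in a periodic cell. A segment gives planar spherocylinders, and a polygon gives the circulo-polygons of Ref. [11].

Call $R_i\Delta P$ the core of particle $i$. Each constraint keeps a vertex of one core at distance at least $D=R_i+R_j$ from a vertex or an edge of another core. A contact between parallel sides gives two edge–vertex constraints, one at each end of the common segment. We exclude the exceptional configurations where a constraint changes type, since the Hessian is undefined there. In this section and the next, $z=2E/N$, where $E$ counts touching pairs, so a parallel contact counts once.

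Let $\mathbf b_i,\mathbf b_j$ be the offsets of the two closest core points from the particle centers, and let $\mathbf n$ be the normal from $i$ to $j$. For velocities $\mathbf v$ and angular velocities $\phi$, put $\mathbf a=\mathbf v_j-\mathbf v_i+\phi_j\mathbf b_j^\perp-\phi_i\mathbf b_i^\perp$. Differentiating the distance from a point to a point or to a line gives $h'=\mathbf n\cdot\mathbf a$ and
$$h''=\frac{(\mathbf n^\perp\cdot\mathbf a)^2}{D}+(\mathbf n\cdot\mathbf b_i)\phi_i^2-(\mathbf n\cdot\mathbf b_j)\phi_j^2-D\Big(\phi_i-\frac{\mathbf n^\perp\cdot\mathbf a}{D}\Big)^2\mathbb 1_{\rm edge}.\tag{5}$$
The last term is present only for an edge–vertex constraint, with the edge on particle $i$. The other terms are nonnegative, because $0\in P$ implies $\mathbf n\cdot\mathbf b_i\ge0\ge\mathbf n\cdot\mathbf b_j$.

Let $\mathcal Z$ be the space of zero modes, on which all $h_e'$ vanish. Following Ref. [4], we call the packing *stable* if it has positive equilibrium forces $f_e$, normalized to mean one, such that
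$$Q=-\sum_ef_eh_e''$$
is positive definite on $\mathcal Z$ modulo translations. A particle is *pinned* if a neighbor touches one of its flat sides.

**Proposition 2.** *In a stable packing, at most $N\delta z/2+1$ particles are not pinned.*

*Proof.* Let $N_u$ be their number. The displacements with $\phi_i=0$ on all pinned particles form a space of dimension $2N+N_u$. On this space the two constraints of a parallel contact have the same differential, and equilibrium gives one more linear relation. Its intersection with $\mathcal Z$ thus has dimension at least $2N+N_u-(E-1)$. On that intersection Eq. (5) gives $h_e''\ge0$: for an edge–vertex constraint, $\phi_i=0$ makes the first and last terms cancel. Hence $Q\le0$ there, and stability bounds the dimension by $2$. ∎

The flat sides occupy a fraction $O(\Delta)$ of the perimeter, yet almost every particle is touched on one of them whenever $\delta z\to0$. For static packings, this accounts for the excess of side contacts seen in Ref. [10].

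**Vibrational spectrum –** For harmonic repulsion with mean force $p$, the Hessian is $\sum_e(h_e')^2+pQ$. We use the norm $|\mathbf v|^2+|\phi|^2$, as in Ref. [5], and take $p\to0$ first. The finite frequencies are then the nonzero singular values of $dh$. In the lowest band, the values of $\omega^2/p$ are the eigenvalues of $Q|_{\mathcal Z}$.

**Theorem 3.** *Consider a sequence of stable packings as above, with $\rho$ fixed, $N\to\infty$ and $\Delta\to0$. Assume that:*

1. *$\delta z\to0$;*
2. *the force distribution has no atom at zero, that is, $\lim_{\tau\to0}\limsup N^{-1}\#\{e:f_e<\tau\}=0$;*
3. *for each fixed $L$, at least $2N-o(N)$ frequencies exceed $L\Delta$.*

*Then for every $\eta>0$ there is $c>0$ such that, eventually, all but $\eta N$ modes of the lowest band satisfy $c\le\omega^2/p\le1/c$.*

The assumptions are weak forms of three predictions of Ref. [5]: the contact law, a regular force distribution, and $\omega_2\sim\Delta^{1/2}\gg\Delta$. The conclusion leaves only $o(N)$ modes with $\omega^2=O(p\Delta)$, whereas Eq. (1) requires about $N$.

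*Proof.* Constants $C$ depend only on $\rho$. Each particle has at most $C$ constraints. Call a particle good if it is pinned and all its forces lie in $[\tau,1/\tau]$. By Proposition 2, assumptions 1 and 2, and Markov's inequality, we can fix $\tau>0$ so that eventually at most $\eta N/8$ particles are not good.

Write $h'=S\mathbf v+T\phi$, where $\|T\|\le C\Delta$. By assumption 3 and Weyl's inequality, for each fixed $L\ge1$ there is a subspace $\mathcal U\subset\mathbb R^{2N}$ of codimension $o(N)$ on which $|S\mathbf v|\ge L\Delta|\mathbf v|$. Let $\mathcal Z'$ consist of the zero modes that have $\mathbf v\in\mathcal U$ and move only good particles. Its codimension in $\mathcal Z$ is eventually at most $\eta N/2$.

On $\mathcal Z'$ we have $S\mathbf v=-T\phi$, so $|\mathbf v|\le C|\phi|/L$. Only constraints involving a good particle contribute to $Q$, and Eq. (5) gives
$$\Big|Q-\sum_{\text{edge–vertex}}f_eD_e\phi_{i(e)}^2\Big|\le\frac C\tau\Big(\frac1L+\Delta\Big)|\phi|^2,$$
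where $i(e)$ is the particle that carries the edge.

The two constraints of a parallel contact force $\phi_i=\phi_j$. So the square $\phi_i^2$ of every good particle occurs in the sum, and each term serves at most two particles. Since $D_e\ge2$, the sum lies between $\tau|\phi|^2$ and $C|\phi|^2/\tau$. For $L$ large and $\Delta$ small, $Q$ is therefore comparable to $|\mathbf v|^2+|\phi|^2$ on $\mathcal Z'$, with constants depending only on $\tau$ and $\rho$. The min–max principle allows at most $\eta N/2$ eigenvalues on each side of the resulting interval. ∎

**Mean field model –** To obtain contact exponents, we couple the perceptron of Ref. [13] to rigid rotating particles. Let $\sigma(\vartheta)$ be the center distance at which a convex particle $K$ touches a unit disk in direction $\vartheta$. Equivalently, $\sigma$ is the radial function of $K+\mathbb D$.

Fix an odd integer $m\ge5$ and put $\alpha_j=2\pi j/m$. There are $M$ particles with angles $\theta_a$, and a collective coordinate $x$ on the unit sphere $S^N$, with $N=2M$. The $j$-th neighbor of particle $a$ is a unit disk in direction $\alpha_j$, at distance $3-\xi_{aj}\cdot x/\lambda$. The $\xi_{aj}$ are independent standard Gaussian vectors. The constraints are
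$$h_{aj}=\lambda b_{aj}-\xi_{aj}\cdot x\ge0,\qquad b_{aj}=3-\sigma(\alpha_j-\theta_a).\tag{6}$$
For disks this is the perceptron with margin $-\lambda$. Compression means decreasing $\lambda$.

Fix a compact interval $I\subset(0,\infty)$ of positive length. A *jammed state* is a solution of Eq. (6) with $\lambda\in I$ and the following properties.

- The $(x,\theta)$-gradients of the vanishing gaps satisfy exactly one linear relation up to scale, and its coefficients $f_{aj}$ are positive.
- The function $\sigma$ is smooth at every contact angle, and $\kappa_a=\sum_jf_{aj}\sigma''(\alpha_j-\theta_a)\ne0$ for every $a$.
- The form $-\sum f_{aj}h_{aj}''$ is positive definite on the zero modes.

These states are nondegenerate local minima of $\lambda$ without rattlers. A state with $N+1+k$ contacts has $\delta z=2k/M$. Let $Z_k$ be the number of such states.

We assume that $\sigma$ is $C^1$, piecewise smooth, and smooth near the multiples of $\pi/2$. We also assume that, for a fixed constant $L$ and some $w\in[\Delta,1]$,
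$$\begin{gathered}|\sigma-2|\le L\Delta,\qquad L^{-1}\Delta\operatorname{dist}(\vartheta,\tfrac\pi2\mathbb Z)\le|\sigma'(\vartheta)|\le L\Delta,\\ |\sigma''|\le L\Delta/w,\qquad\big|\{\vartheta:\sigma''(\vartheta)>0\}\big|\le Lw .\end{gathered}\tag{7}$$
Three families cover the range of $w$.

*Ellipses* with semi-axes $1+\Delta$ and $1$ have $\sigma=2+\Delta\cos^2\vartheta+O(\Delta^2)$ in $C^2$, and $\sigma'=0$ on the axes. They satisfy Eq. (7) with $w=1$.

*Spherocylinders* $\mathbb D+\Delta[-\mathbf e_1,\mathbf e_1]$ have $\sigma=\Delta|\cos\vartheta|+(4-\Delta^2\sin^2\vartheta)^{1/2}$ on the caps. There $|\sigma'|\asymp\Delta|\sin\vartheta|$ and $\sigma''=-\Delta|\cos\vartheta|+O(\Delta^2)$. On the sides, with $\vartheta'$ the angle from the short axis, $\sigma=2/\cos\vartheta'$ and $|\tan\vartheta'|\le\Delta/2$. Thus $w=\Delta$.

*Ovals* are obtained by replacing the segment with the lens that has tips $\pm\mathbf e_1$ and arcs of radius $1/w$, for $\Delta\le w\le1/2$. The formula on the caps is unchanged. The sides lie within $|\tan\vartheta'|\le2w$, and on them
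$$\sigma=\sqrt{(2+\Delta/w)^2-s^2\sin^2\vartheta'}-s\cos\vartheta',\qquad s=\frac\Delta w\sqrt{1-w^2}.$$
There $|\sigma'|\asymp s|\vartheta'|$ and $|\sigma''|=O(s)$, which gives Eq. (7).

**Theorem 4.** *Assume Eq. (7), and put*
$$\varepsilon=\sqrt{\Delta w},\qquad\ell=\frac{\log(1/\Delta)}{1+\log(\varepsilon/\Delta)}.$$
*There are constants $c,C,\Delta_0>0$, depending only on $L,m,I$, such that the following holds for fixed $\Delta<\Delta_0$ as $N\to\infty$.*

*(a) With probability tending to one, every jammed state has $\delta z\ge c\varepsilon$.*

*(b) The states with $c\varepsilon\le\delta z\le C\varepsilon\ell$ make up a fraction $1-o(1)$ of the expected number $\sum_k\mathbb EZ_k$ of jammed states, which is positive.*

In the sense of (b), the contact laws are as follows.

| Shape | $w$ | Excess contact number |
|---|---|---|
| Ellipse | $1$ | $\delta z\asymp\Delta^{1/2}$ |
| Oval, fixed $\gamma\in(\frac12,1)$ | $\Delta^{2\gamma-1}$ | $\delta z\asymp\Delta^{\gamma}$ |
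| Spherocylinder | $\Delta$ | $c\Delta\le\delta z\le C\Delta\log(1/\Delta)$ |

Heuristically, a rotation changes the gaps at rate $\Delta$ against a stiffness $p\Delta/w$. The effective radial stiffness is then $k_R\sim p/(\Delta w)$. The proof occupies the next three sections, where $c$ and $C$ depend only on $L,m,I$.

**One particle in its cage –** For a nonempty set $B$ of neighbors, let
$$U(\theta)=\sum_{j\in B}f_j\sigma(\alpha_j-\theta),\qquad t=\big(\sigma'(\alpha_j-\theta)\big)_{j\in B}.$$
Torque balance is $U'=-f\cdot t=0$. At a critical point with $\kappa=U''\ne0$, define the compliance $\chi=|t|^2/|\kappa|$. Sums over $\theta$ below run over these critical points.

**Lemma 5.** *Let $f$ be standard Gaussian in $\mathbb R^B$, and let $\mu_B=\mathbb E\sum_\theta\mathbb 1_{f>0,\kappa>0}$. Then $\mu_B\ge2^{-|B|}$, and*
$$\mathbb E\sum_\theta(1+|f|)\le C,\qquad\mathbb E\sum_\theta\chi\le C\Delta,\qquad\mathbb E\sum_\theta\chi\,\mathbb 1_{f>0,\kappa>0}\le C\varepsilon^2.\tag{8}$$

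*Proof.* If $|B|=1$, there are at most four critical points. They are nondegenerate and have $\chi=0$, so all claims hold.

If $|B|\ge2$, then $c\Delta\le|t|\le C\Delta$, because no two of the $\alpha_j$ differ by a multiple of $\pi/2$. By Sard's theorem, almost surely all critical points are nondegenerate, and they avoid the finitely many break points. The global minimum of $U$ then gives the bound on $\mu_B$.

For a weight $\Theta\ge0$, Rice's formula [14] reads
$$\mathbb E\sum_\theta\Theta=\int_0^{2\pi}\mathbb E\big[\Theta|\kappa|\ \big|\ f\cdot t=0\big]\frac{d\theta}{\sqrt{2\pi}\,|t|}.$$
The first bound in Eq. (8) follows from $\int|\sigma''|=2\int(\sigma'')_+\le C\Delta$. For $\Theta=\chi$ the integrand is at most $|t|$, which gives the second. If $f>0$ and $\kappa>0$, then some $\sigma''(\alpha_j-\theta)$ is positive. This confines $\theta$ to a set of measure $Cw$ and gives the third. ∎

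**Counting jammed states –** We use the Kac–Rice method [14], which was applied to perceptron-type landscapes in Ref. [15]. Fix nonempty contact sets $B_a$ with $\sum_a|B_a|=n=N+1+k$. Let $\Xi$ be the matrix of the corresponding vectors $\xi_{aj}$, and regard $f$, $b$ and the $t_a$ as vectors in $\mathbb R^n$. By force balance, $\Xi$ restricts to a map $G:x^\perp\to f^\perp$, of size $(N+k)\times N$.

A zero mode $(u,\phi)$ satisfies $Gu=\lambda\sum_at_a\phi_a$, and on it
$$-\sum fh''=\lambda\Big(\sum_a\kappa_a\phi_a^2-(f\cdot b)|u|^2\Big).$$
Let $J=\operatorname{diag}(\operatorname{sgn}\kappa_a)$, and let $Y$ have columns $\lambda\sqrt{(f\cdot b)/|\kappa_a|}\;t_a$. These columns are mutually orthogonal and lie in $f^\perp$. Their squared lengths are $c_a=\lambda^2(f\cdot b)\chi_a$. After rescaling $\phi$, stability becomes
$$\psi^TJ\psi>|u|^2\quad\text{for all }(u,\psi)\ne0\text{ with }Gu=Y\psi.\tag{9}$$
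Taking $\psi=0$ shows that $k\ge0$.

Since $n\ge2M$, at least $M/m$ particles have two or more contacts, and these have $|t_a|\ge c\Delta$. By Markov's inequality, at least $M/(2m)$ of them carry total force at most $C(f\cdot b)/N$. For those, $|\kappa_a|\le C\Delta(f\cdot b)/(wN)$. Hence there is a constant $c_0>0$ such that
$$c_a\ge c_0\varepsilon^2N\quad\text{for at least }c_0N\text{ particles}.\tag{10}$$

Normalize $|f|=1$. Torque balance determines $\theta$ locally from $f$, with $d\theta_a=t_a\cdot df/\kappa_a$. The remaining equations are $\Xi x-\lambda b=0$ and $\operatorname{proj}_{x^\perp}\Xi^Tf=0$. The vectors $\Xi x$ and $\operatorname{proj}_{x^\perp}\Xi^Tf$ are independent standard Gaussians. Conditionally on the two equations, $G$ is a standard Gaussian matrix. The differentials of the equations are
$$Gu-b\,d\lambda-\lambda\sum_a\kappa_a^{-1}t_a(t_a\cdot df),\qquad G^Tdf-\lambda(f\cdot b)u .$$
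Separating the component along $f$ and eliminating $u$ gives the absolute Jacobian $\lambda^{-k}(f\cdot b)^{1-k}\mathcal D$, where
$$\mathcal D=|\det(GG^T-YJY^T)|.$$

Put $A=[G,-Y]$. The forces are unique exactly when $A$ maps onto $f^\perp$. In that case, every diagonal matrix $\Gamma$ satisfies
$$\det(AA^T)\det(\Gamma|_{\ker A})=\sum_{V}\det(A_V)^2\prod_{i\notin V}\Gamma_{ii}.\tag{11}$$
Here $V$ runs over sets of $N+k$ columns, and $\Gamma|_{\ker A}$ is the restricted quadratic form in an orthonormal basis. For invertible $\Gamma$, both sides equal $\det\Gamma\,\det(A\Gamma^{-1}A^T)$, by Jacobi's identity for complementary minors and the Cauchy–Binet formula. The general case follows by continuity.

For $\Gamma=\operatorname{diag}(-1,J)$, the absolute value of Eq. (11) is $\mathcal D$. So the jammed states are exactly the nondegenerate zeros that satisfy Eq. (9) and have all other gaps positive. We write the uniform measure on unit vectors through a standard Gaussian vector $f\in\mathbb R^n$. The Kac–Rice formula then gives
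$$\mathbb EZ_k=\frac{|S^N||S^{N+k}|}{(2\pi)^{N/2}}\int_Id\lambda\sum_{(B_a)}\mathbb E_f\Big[\mathbb 1_{f>0}\sum_\theta\Pi\,\lambda^{-k}\Big(\frac{f\cdot b}{|f|}\Big)^{1-k}\mathbb E_G\big(\mathcal D\,\mathbb 1_{(9)}\big)\Big].\tag{12}$$
Here $\Pi$ is the product of $\varphi(\lambda b_{aj})$ over contacts and of $\Phi(\lambda b_{aj})$ over non-contacts, with $\varphi$ and $\Phi$ the normal density and distribution function. Replacing every $b_{aj}$ by $1$ changes $\Pi$ by a factor $e^{O(\Delta N)}$. Also $|S^{N+k}|=|S^N|N^{-k/2}e^{O(k+1)}$. We collect the leading factors in
$$\Omega=\frac{|S^N|^2N!}{(2\pi)^{N/2}}\int_I\varphi(\lambda)^N\Phi(\lambda)^{mM-N}d\lambda,\qquad W_k=\sum_{(B_a)}\prod_a\mu_{B_a}.$$
Both are at most $e^{CN}$.

Under Eq. (9), we have $0<\operatorname{diag}(-1,J)\le\operatorname{diag}(0,\mathbb 1_{\kappa>0})$ as forms on $\ker A$. Eq. (11) therefore gives
$$\mathcal D\le\sum_{|V|=k,\ V\supset\{a:\kappa_a<0\}}\det[G,Y_V]^2,\qquad\mathbb E_G\det[G,Y_V]^2=N!\prod_{a\in V}c_a,\tag{13}$$
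where $V$ is now a set of particles.

The integrand in Eq. (12) depends only on $f/|f|$, so we may restrict to $|f|^2\le2n$ at the cost of a factor $2$. On that set,
$$\lambda^{-k}\Big(\frac{f\cdot b}{|f|}\Big)^{1-k}\prod_{a\in V}c_a\le(C\sqrt N)^{k+1}\prod_{a\in V}\chi_a .$$
After we drop the restriction, the expectation factorizes over particles. A particle outside $V$ contributes $\mu_{B_a}$. By Lemma 5, a particle in $V$ contributes at most $C\Delta\mu_{B_a}$. For large $N$ we obtain
$$\mathbb EZ_k\le\Omega W_k\binom Mk(C\Delta)^ke^{C\Delta N}.\tag{14}$$

**Marginal stability –** We now show that stability sets in at $k\asymp\varepsilon N$. As in the spectral analysis of Ref. [16], the threshold comes from the smallest singular value of a nearly square Gaussian matrix.

*Below the threshold.* Choose $R=\lfloor c_0N\rfloor$ columns of $Y$ satisfying Eq. (10), and let $\mathcal Y$ be their span. Assume $k\le\varepsilon R/8$. The space $\{u:Gu\in\mathcal Y\}$ almost surely has dimension $R-k$, and it depends only on the part of $G$ orthogonal to $\mathcal Y$. On it, $G$ acts as a standard $R\times(R-k)$ Gaussian matrix $G_1$.

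If $|G_1u|\le\varepsilon\sqrt R\,|u|$ for some $u\ne0$, then $Gu=Y\psi$ with $|\psi|\le|u|$, which violates Eq. (9). Complete $G_1$ to a square Gaussian matrix $G_2$, and let $s_i$ be the singular values of $G_2/\sqrt R$. By interlacing, stability allows at most $k$ of them below $\varepsilon$. It therefore implies
$$\sum_i(\varepsilon-s_i)_+\le k\varepsilon\le R\varepsilon^2/8.$$
The left side is a $1$-Lipschitz function of $G_2$ in the Frobenius norm. By the quarter-circle law, with density $\pi^{-1}\sqrt{4-s^2}$, its mean exceeds $R\varepsilon^2/4$ for large $N$. Gaussian concentration [17] then bounds the probability of Eq. (9) by $e^{-c\varepsilon^4N^2}$.

An $N\times N$ Gaussian determinant has fourth moment $N!(N+2)!/2$. Applying Cauchy–Schwarz to each term of Eq. (13) thus improves Eq. (14) by a factor $(N+2)e^{-c\varepsilon^4N^2}$. Hence
$$\sum_{k\le\varepsilon R/8}\mathbb EZ_k\le e^{CN-c\varepsilon^4N^2},\tag{15}$$
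which proves part (a).

*Above the threshold.* Take $k=k_0=\lceil C_*\varepsilon N\rceil$, with $C_*\ge1$ to be chosen. In Eq. (12), keep only the terms with all $\kappa_a>0$. For fixed $(B_a)$, the measure on $(f,\theta)$ divided by $\prod_a\mu_{B_a}$ is a product probability measure. By Lemma 5 and Markov's inequality, at least half of its mass has $f\cdot b\le CN$ and $\sum_a\chi_a\le C\varepsilon^2N$. On that set,
$$X:=\sum_ac_a\le C_1\varepsilon^2N^2,$$
where $C_1$ does not depend on $C_*$. We fix such a pair $(f,\theta)$ and prove three estimates on $G$.

First, we use Gordon's inequality in the form given in Ref. [18]. For a continuous function $F$ and unit vectors $u,v$, it states that
$$\mathbb P\Big(\min_u\max_v[v\cdot Gu+F(v)]<1\Big)\le2\,\mathbb P\Big(\min_u\max_v[g\cdot v+g'\cdot u+F(v)]\le1\Big),$$
where $g,g'$ are independent standard Gaussian vectors. Take $F(v)=-\sqrt2\,|Y^Tv|$, and test the right side with $v=g/|g|$. Since $\mathbb E|Y^Tg|^2=X$, for large $N$ we have, with probability at least $0.98$,
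$$|g|-|g'|-\sqrt2\,\frac{|Y^Tg|}{|g|}\ge\Big(\frac{C_*}3-15\sqrt{C_1}\Big)\varepsilon\sqrt N .$$
Fix $C_*=1+100\sqrt{C_1}$, and take $\Delta_0$ small enough that $k_0\le c_0N/4$. Then, with probability at least $0.9$,
$$|\psi|^2\ge2|u|^2\quad\text{on }\ker A.\tag{16}$$
This implies Eq. (9).

Second, let $\mathcal D_+=\det(AA^T)$. The Cauchy–Binet formula gives
$$\mathbb E_G\mathcal D_+\le N!\sum_{i\ge0}\frac{X^{k+i}}{i!\,(k+i)!}\le N!\,X^{k/2}e^{2\sqrt X}.$$
So $\mathcal D_+\le N!(C\varepsilon N)^k$ with probability at least $0.9$.

Third, let
$$\mathcal D_0=\sum_{|V|=k}\det[G,Y_V]^2=\det(G^TG)\det(O^TYY^TO),$$
where the columns of $O$ are an orthonormal basis of $\ker G^T$. The first factor is a product of independent chi-square variables with $k+1,\dots,k+N$ degrees of freedom. It is at least $N!e^{-o(N)}$ with probability tending to one.

The space $\ker G^T$ is uniformly distributed, so it has the law of the span of $k$ Gaussian vectors. The singular values of a Gaussian matrix with $r$ rows and $k$ columns lie within $\sqrt k+o(\sqrt N)$ of $\sqrt r$ with probability tending to one [17]. We apply this with $r=R$ and $r=N+k$, and find $O^T\operatorname{proj}_{\mathcal Y}O\ge c$. By Eq. (10), $\mathcal D_0\ge N!(c\varepsilon^2N)^k$ with probability tending to one. In particular, $A$ is then onto.

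The three estimates hold together with probability at least $1/2$. Let $\nu_i$ be the eigenvalues of the form $|u|^2$ on $\ker A$. Eq. (16) gives $\nu_i\le1/3$, and hence $1-2\nu_i\ge(1-\nu_i)^3$. By Eq. (11),
$$\mathcal D=\mathcal D_+\prod_i(1-2\nu_i)\ge\mathcal D_+\prod_i(1-\nu_i)^3=\frac{\mathcal D_0^3}{\mathcal D_+^2}\ge N!(c\varepsilon^4N)^k .$$
We insert this in Eq. (12), and use $f\cdot b\le C\sqrt N|f|$ and $k_0\ge\Delta N$. The result is
$$\mathbb EZ_{k_0}\ge\Omega W_{k_0}(c\varepsilon^4)^{k_0}.\tag{17}$$

*Comparison.* The number $W_k$ is the coefficient of $y^{N+1+k}$ in $\mathcal P(y)^M$, where $\mathcal P(y)=\sum_B\mu_By^{|B|}$. Choose $y$ so that the law on $B$ with weights $\mu_By^{|B|}$ has mean size $(N+1+k_0)/M$. This mean lies in $[2,3]$, and $\mu_B\asymp1$, so $y\asymp1$. Positivity of the coefficients and the local limit theorem give
$$W_k\le y^{-N-1-k}\mathcal P(y)^M,\qquad W_{k_0}\ge cM^{-1/2}y^{-N-1-k_0}\mathcal P(y)^M.$$
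Hence $W_k\le C^kW_{k_0}$ for $k\ge k_0$. Eqs. (14) and (17) now yield
$$\frac{\mathbb EZ_k}{\mathbb EZ_{k_0}}\le\Big(\frac{C\Delta N}k\Big)^k e^{C\varepsilon N\log(1/\Delta)}.$$
Note that $\ell\ge1$. If $k\ge C_2\varepsilon\ell N$ with $C_2$ large, the first factor is at most
$$\Big(\frac{\Delta}{e\varepsilon}\Big)^k\le e^{-C_2\varepsilon N\log(1/\Delta)}.$$
These values of $k$, of which there are $O(N)$, therefore contribute an exponentially small fraction. By Eqs. (15) and (17), so do the values $k\le\varepsilon R/8$, since $\Omega W_{k_0}\ge e^{-CN}$. This proves part (b). ∎

The expected count in part (b) can be exponentially large. For $m=5$, Lemma 5 gives $\mathcal P(y)\ge(1+y/2)^5-1\ge6y^2$. Eq. (17) and Stirling's formula then give, for each $\lambda\in I$,
$$\liminf_{N\to\infty}\frac1N\log\mathbb EZ_{k_0}\ge\frac12\log6-\frac{\lambda^2}2+\frac32\log\Phi(\lambda)-C\varepsilon\log\frac1\varepsilon .$$
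At $\lambda=1/2$, the right side exceeds $1/5$ for small $\Delta$.

**Conclusions –** Asphericity alone does not determine the scaling laws of jamming. A disk with one narrow flattened arc keeps the contact number of disks in all generic jammed packings. Planar particles with flat sides cannot have the predicted lowest band together with the other predicted properties. In the mean field count, the exponents fill the interval $[1/2,1]$, with ellipses and spherocylinders at opposite ends.

Theorems 1 and 3 concern actual packings, but only in two dimensions. Theorem 4(b) is an annealed statement. It does not prove that a typical sample contains the states that dominate the average, and it does not describe the ground state. It suggests, without proving, that planar spherocylinders have $\delta z\sim\Delta$ when parallel contacts are counted once. The data compared with the square-root law in Ref. [5] come from Ref. [11], where the packings of flat-sided particles had about a hundred particles and the count was sensitive to the treatment of parallel contacts. Larger simulations could distinguish the two exponents.

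**References**

1. O'Hern CS, Silbert LE, Liu AJ, Nagel SR (2003) Jamming at zero temperature and zero applied stress: The epitome of disorder. *Phys. Rev. E* 68:011306.
2. Connelly R, Gortler SJ, Solomonides E, Yampolskaya M (2017) The isostatic conjecture. arXiv:1702.08442.
3. Connelly R, Gortler SJ, Theran L (2018) Rigidity for sticky disks. arXiv:1809.02006.
4. Donev A, Connelly R, Stillinger FH, Torquato S (2007) Underconstrained jammed packings of nonspherical hard particles: Ellipses and ellipsoids. *Phys. Rev. E* 75:051304.
5. Brito C, Ikeda H, Urbani P, Wyart M, Zamponi F (2018) Universality of jamming of non-spherical particles. *PNAS* 115:11736.
6. Wyart M, Silbert LE, Nagel SR, Witten TA (2005) Effects of compression on the vibrational modes of marginally jammed solids. *Phys. Rev. E* 72:051306.
7. Ikeda H, Urbani P, Zamponi F (2019) Mean field theory of jamming of nonspherical particles. *J. Phys. A* 52:344001.
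8. Ikeda H, Brito C, Wyart M (2019) Infinitesimal asphericity changes the universality of the jamming transition. arXiv:1908.02091.
9. Ikeda H (2020) Testing mean-field theory for jamming of non-spherical particles: Contact number, gap distribution, and vibrational density of states. arXiv:2012.07294.
10. Marschall T, Teitel S (2018) Compression-driven jamming of athermal frictionless spherocylinders in two dimensions. *Phys. Rev. E* 97:012905. For shear flow, see arXiv:1902.08659.
11. VanderWerf K, Jin W, Shattuck MD, O'Hern CS (2018) Hypostatic jammed packings of frictionless nonspherical particles. *Phys. Rev. E* 97:012909.
12. Tucker AW (1956) Dual systems of homogeneous linear relations. *Linear Inequalities and Related Systems* (Princeton Univ. Press).
13. Franz S, Parisi G (2016) The simplest model of jamming. *J. Phys. A* 49:145001.
14. Azaïs JM, Wschebor M (2009) *Level Sets and Extrema of Random Processes and Fields* (Wiley).
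15. Maillard A, Ben Arous G, Biroli G (2020) Landscape complexity for the empirical risk of generalized linear models. *Proc. Mach. Learn. Res.* 107.
16. Franz S, Parisi G, Urbani P, Zamponi F (2015) Universal spectrum of normal modes in low-temperature glasses. *PNAS* 112:14539.
17. Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland).
18. Thrampoulidis C, Oymak S, Hassibi B (2015) Regularized linear regression: A precise analysis of the estimation error. *Proc. Mach. Learn. Res.* 40.
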